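# A Short Proof of the Policy Gradient Formula for Rectangular Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Derman, Geist, Levy and Mannor gave a closed form for the robust policy gradient (RPG) under rectangular $\ell_p$-ball uncertainty. Their proof computes a worst model through robust dynamic programming, observes that its kernel is a rank-one perturbation of the nominal one, and updates a matrix inverse. We prove the formula without computing a worst model. The adversary affects the occupation measure through a single vector, the total flow that it displaces. This vector lies in a ball, and first-order optimality locates it there. The argument treats $s$- and $(s,a)$-rectangular sets together for all $p\in[1,\infty]$, using only Hölder's inequality and the derivative of the ordinary Bellman equation. It applies to every worst model, including those that are not rank-one perturbations.

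## 1 Introduction

A robust Markov decision process (MDP) scores a policy by its smallest return over an uncertainty set of models [4, 5, 6]. To improve that score by gradient steps, one applies the policy gradient theorem [7] in a worst model. This requires the occupation measure of that model, whereas usually only the nominal model is at hand.

Kumar, Derman, Geist, Levy and Mannor [1, Thm. 5.1] removed this obstacle for rectangular $\ell_p$-balls. Their formula expresses the robust gradient through the robust Q-value and two nominal occupation measures. They regard the rank-one structure of the worst kernel as essential to it.

In this note, we show that this structure can be bypassed. Let $d$ be the occupation measure of a policy $\pi$ under a perturbed kernel $P_0-E$, started from $\mu$. Whatever the rank of $E$, flow conservation reads
$$d\,(I-\gamma P_0^\pi)=\mu-z,\qquad z:=\gamma\, d\,E^\pi .$$
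So $d$ is a nominal occupation measure with a shifted start, and only the vector $z$ has to be found. Since $z$ is a weighted sum of the rows of $E$, it lies in a ball. At a worst model, it is a point of that ball best aligned with the value function. This gives its direction, and one scalar equation gives its length.

Our contributions are: *(i)* a short, self-contained proof of the RPG formula; *(ii)* its extension to every worst model; *(iii)* a treatment of the degenerate cases of tied or constant values, together with a proof that the denominator in the formula never vanishes.

## 2 Related work

Gradient formulas in terms of nominal occupation measures were obtained earlier for reward uncertainty [8] and for contamination sets [9]. The formula of [9] already involves two such measures. For $\ell_p$-balls, the closest work besides [1] is [2], which treats non-rectangular balls. It takes the rank-one theorem from [1] and applies the Sherman–Morrison formula [12], so it rests on the same argument. We know of no other derivation of the formula. Table 1 compares that argument with ours.

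Our tools are standard. The derivative of the return in the policy is due to [7]. Its derivative in the kernel is used in [10, 11] to search for worst models iteratively, whereas we use it once, as an optimality condition. Splitting an $s$-rectangular radius among the actions appears in [1, 2, 3]. Our last step, solving for one scalar, is the elimination that also underlies [12] and [1, Lemma 4.4]. The new step is to sum the rows of the perturbation before optimizing, which makes it unnecessary to determine any of them.

**Table 1.** Ingredients of the two proofs.

| Ingredient | Proof in [1] | Proof of Thm. 5.1 below |
|---|---|---|
| Robust Bellman operator and its fixed point | cited | not used |
| Dual formula for the $q$-variance | cited | not used |
| Worst model, $(s,a)$-rectangular case | Thm. 4.2 | not computed |
| Worst model, $s$-rectangular case | Thm. 4.3, by nested minimization | not computed |
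| Rank-one update of a matrix inverse | Lemma 4.4 | one scalar equation |
| Derivative of the return | cited | one line, used for both players |
| A weighted sum of balls is a ball | not used | Lemma 4.2 |

## 3 Preliminaries

**Notation.** Fix $p,q\in[1,\infty]$ with $1/p+1/q=1$. Signed measures on states are row vectors, functions of states are column vectors, and $\langle\cdot,\cdot\rangle$ is their pairing. The all-ones vector is $\mathbf 1$, and $\delta_s$ is the point mass at $s$. The $q$-variance is $\kappa_q(v):=\min_{\omega\in\mathbb R}\|v-\omega\mathbf 1\|_q$, and $\omega_q(v)$ is a minimizer. For $q=1$ we take the usual median, and for $q=\infty$ it is the midrange. Finally,
$$K:=\{k\in\mathbb R^{\mathcal S}:\ \langle k,\mathbf 1\rangle=0,\ \|k\|_p\le 1\}.$$

### 3.1 Markov Decision Processes

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets, $\gamma\in[0,1)$ a discount factor, and $\mu$ an initial distribution. A model $(P,R)$ consists of a transition kernel and a reward function. For a policy $\pi$ and any array $X$ indexed by state-action pairs, write $X^\pi_s:=\sum_a\pi_s(a)X_{s,a}$. The value function, return and Q-value are
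$$v^\pi_{(P,R)}:=(I-\gamma P^\pi)^{-1}R^\pi,\qquad \rho^\pi_{(P,R)}:=\langle\mu,v^\pi_{(P,R)}\rangle,\qquad Q^\pi_{(P,R)}(s,a):=R_{s,a}+\gamma\langle P_{s,a},v^\pi_{(P,R)}\rangle .$$
The occupation measure started from a signed measure $\nu$ is $d^\pi_{P,\nu}:=\nu(I-\gamma P^\pi)^{-1}$. Gradients are taken in the entries of $\pi$, or in any differentiable parametrization of it.

### 3.2 Robust Markov Decision Processes

#### 3.2.1 Ball-constrained uncertainty

Given a nominal model $(P_0,R_0)$, let $\mathcal U=(P_0-\mathcal E)\times(R_0+\mathcal R)$. Here $\mathcal E$ consists of the arrays $E$ of zero-sum rows $E_{s,a}\in\mathbb R^{\mathcal S}$, and $\mathcal R$ of the real arrays $r$, that satisfy the following constraints.

- In the $(s,a)$-rectangular case: $\|E_{s,a}\|_p\le\beta_{s,a}$ and $|r_{s,a}|\le\alpha_{s,a}$ for all $s,a$.
- In the $s$-rectangular case: $\big\|(\|E_{s,a}\|_p)_{a}\big\|_p\le\beta_s$ and $\|r_{s,\cdot}\|_p\le\alpha_s$ for all $s$.

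These are the convex compact sets $\mathcal U^{\mathtt{sa}}_p$ and $\mathcal U^{\mathtt s}_p$ of [1]. Following [1, Def. 4.5], put
$$\beta^\pi_s:=\sum_a\pi_s(a)\beta_{s,a}\quad\text{in the first case},\qquad \beta^\pi_s:=\beta_s\|\pi_s\|_q\quad\text{in the second}.$$
The kernels in $\mathcal U$ are assumed to be stochastic. This is used in the proofs of [1] and stated explicitly in [2]. Sec. 5.1 explains what happens without it.

#### 3.2.2 Robust gradient

The robust return is $\rho^\pi_{\mathcal U}:=\min_{(P,R)\in\mathcal U}\rho^\pi_{(P,R)}$. A *worst model* is any minimizer $(P,R)$, and one exists by compactness. As in [1, Eq. (1) and App. D.1], the robust quantities are those of this model:
$$v^\pi_{\mathcal U}:=v^\pi_{(P,R)},\qquad Q^\pi_{\mathcal U}:=Q^\pi_{(P,R)},\qquad d^\pi_{\mathcal U}:=d^\pi_{P,\mu},\qquad \partial_\pi\rho^\pi_{\mathcal U}:=\nabla_\pi\rho^\pi_{(P,R)},$$
where the model is held fixed during differentiation.

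## 4 Towards RPG: Expressing the displaced flow

This section states the ingredients of the gradient formula. Their proofs are in Appendix A.

Differentiating the ordinary Bellman equation gives the sensitivity of the return to both players. Along any differentiable path of policies and models, with value $v$ and occupation measure $d=d^\pi_{P,\mu}$,
$$\dot\rho=d\,\big[(R^\pi)^{\boldsymbol\cdot}+\gamma\,(P^\pi)^{\boldsymbol\cdot}\,v\big].\tag{1}$$

Call $u$ a *balanced vector* of $v$ if it maximizes $\langle k,v\rangle$ over $k\in K$. Such a vector always exists. The next statement identifies it with the normalized and balanced value function of [1].

**Proposition 4.1.** *Every $u\in K$ with $\langle u,v\rangle=\kappa_q(v)$ is a balanced vector of $v$. If $1<p<\infty$ and $v$ is not constant, the balanced vector is unique and equals*
$$u(s)=\frac{\operatorname{sign}(v(s)-\omega_q(v))\,|v(s)-\omega_q(v)|^{q-1}}{\kappa_q(v)^{q-1}}.\tag{2}$$
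*If $v$ has at least two entries, all distinct, it is also unique at the endpoints. It equals $\operatorname{sign}(v-\omega_1(v)\mathbf 1)$ for $p=\infty$, and $\frac12(\delta_{\arg\max v}-\delta_{\arg\min v})$ for $p=1$.*

In the remaining cases, (2) cannot serve as a definition. It is undefined for constant $v$ when $q>1$, and it does not sum to zero for $q=1$ and $v=(1,0,0)$.

### 4.1 Displaced Flow

If states are visited with frequencies $d$, a perturbation $E$ displaces the flow $dE^\pi$. For both kinds of rectangularity, the possible displacements fill exactly a ball.

**Lemma 4.2.** *For each $k\in K$, there is $E[k]\in\mathcal E$ with $E[k]^\pi_s=\beta^\pi_s\,k$ for all $s$. For every $d\ge0$,*
$$\{dE^\pi:\ E\in\mathcal E\}=\langle d,\beta^\pi\rangle\,K .$$

This is the only point where the two kinds of rectangularity are distinguished.

### 4.2 Robust Occupation Measure

By (1), a worst model displaces a flow that is maximally aligned with its value function. By Lemma 4.2, this flow is a multiple of a balanced vector. Flow conservation then determines the multiple.

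**Theorem 4.3.** *For every policy $\pi$ and every worst model, there is a balanced vector $u$ of $v^\pi_{\mathcal U}$ such that*
$$d^\pi_{\mathcal U}=d^\pi_{P_0,\mu}-c^\pi,\qquad c^\pi:=\frac{\gamma\langle d^\pi_{P_0,\mu},\beta^\pi\rangle}{1+\gamma\langle d^\pi_{P_0,u},\beta^\pi\rangle}\;d^\pi_{P_0,u},\tag{3}$$
*and the denominator is nonzero.*

## 5 Robust Policy Gradient

Applying (1) once more, now to the policy, gives [1, Thm. 5.1].

**Theorem 5.1 (RPG).** *Let $\mathcal U$ be an $s$- or $(s,a)$-rectangular $\ell_p$-ball, with $p\in[1,\infty]$. For every policy $\pi$ and every worst model,*
$$\partial_\pi\rho^\pi_{\mathcal U}=\sum_{s,a}\big(d^\pi_{P_0,\mu}(s)-c^\pi(s)\big)\,Q^\pi_{\mathcal U}(s,a)\,\nabla\pi_s(a),$$
*where $c^\pi$ is as in Theorem 4.3.*

Covering every worst model is useful, because the generalized gradient of the robust return is the convex hull of the gradients at all of them (see [13, Lemma 2.1]).

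Not all worst models are rank-one perturbations. Take three states, one action, uniform $P_0$, known reward $(1,1,0)$, $p=1$ and radius $1/2$. The rows
$$E_1=\tfrac14(1,0,-1),\qquad E_2=E_3=\tfrac14(0,1,-1)$$
maximize the probability of entering the unrewarded state from every state. They therefore define a worst model, and $E$ has rank two.

### 5.1 Conventions and Extensions

Nothing in this subsection is used to prove Theorem 5.1.

**Choice of balanced vector.** The robust value is also described in [1] as the statewise minimum $\bar v(s):=\min_{(P,R)\in\mathcal U}v^\pi_{(P,R)}(s)$. The next statement, proved in Appendix B, shows that this description may be used instead, and that ties may be broken arbitrarily.

**Proposition 5.2.** *For every worst model, $u$ in Theorems 4.3 and 5.1 may be taken to be a balanced vector of $\bar v$. Conversely, for every balanced vector $u$ of $\bar v$, both formulas hold with this $u$ at a worst model with kernel $P_0-E[u]$ and value $\bar v$.*

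**Signed kernels.** The authors of [1] also contemplate balls containing kernels with negative entries. Appendix A uses stochasticity only to know that $I-\gamma P^\pi$ is invertible throughout $\mathcal U$ and that $d:=d^\pi_{\mathcal U}\ge0$. Both theorems thus hold under these two weaker conditions.

If only invertibility is assumed, they hold with $\beta^\pi_s$ replaced by $\operatorname{sign}(d(s))\beta^\pi_s$. Indeed, multiply the rows of $E[k]$ at each state $s$ by $\operatorname{sign}(d(s))$. The ball in Lemma 4.2 then has radius $\langle|d|,\beta^\pi\rangle$, and the rest of the proof is unchanged.

**Other norms.** The rows may be measured in any norm $\|\cdot\|$, which then replaces $\|\cdot\|_p$ in $K$. For $(s,a)$-rectangular sets, this was noted in [1]. In the $s$-rectangular case, the constraint may be $N((\|E_{s,a}\|)_a)\le\beta_s$ for any absolute norm $N$. Then $\beta^\pi_s=\beta_sN^*(\pi_s)$, where $N^*$ is the dual norm, whose definition replaces Hölder's inequality in Lemma 4.2. The reward set $\mathcal R$ may be any nonempty compact set, since the proofs of both theorems never vary $R$.

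## 6 Discussion

The RPG formula depends on the worst kernel only through one weighted sum of its perturbed rows, once the robust values are given. Its closed form comes from the fact that all rows range over dilates of one convex set, so that their weighted sums do too. This fact generally fails for divergence balls and for norm balls truncated by the simplex. For such convex sets, the occupation measure is still a nominal one with a shifted start. However, the shape of the set of shifts now depends on $d$, and our argument gives no closed form.

## Appendix A: Robust Policy Gradient

### A.1 Proof of Equation (1)

The value $v$ is differentiable because $I-\gamma P^\pi$ is invertible. Differentiating $v=R^\pi+\gamma P^\pi v$ gives
$$(I-\gamma P^\pi)\,\dot v=(R^\pi)^{\boldsymbol\cdot}+\gamma\,(P^\pi)^{\boldsymbol\cdot}\,v .$$
Multiply on the left by $d$ and use $d(I-\gamma P^\pi)=\mu$. ∎

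### A.2 Proof of Proposition 4.1

Let $x=v-\omega_q(v)\mathbf 1$. For $k\in K$, Hölder's inequality gives $\langle k,v\rangle=\langle k,x\rangle\le\|x\|_q=\kappa_q(v)$. This proves the first claim.

For $1<p<\infty$, (2) is the only point of the unit $\ell_p$-ball with $\langle k,x\rangle=\|x\|_q$. It sums to zero, because the derivative of $\omega\mapsto\|v-\omega\mathbf 1\|_q^q$ vanishes at $\omega_q(v)$.

For $p\in\{1,\infty\}$, the stated vectors lie in $K$ and give equality. If $p=\infty$, equality fixes all coordinates of $k$ but at most one. If $p=1$, it forces $k=\lambda\delta_{\arg\max v}-(1-\lambda)\delta_{\arg\min v}$ for some $\lambda\in[0,1]$. In both cases, the zero-sum condition then determines $k$. ∎

### A.3 Proof of Lemma 4.2

Choose $b_{s,a}\ge0$ with $\sum_a\pi_s(a)b_{s,a}=\beta^\pi_s$ as follows. In the $(s,a)$-rectangular case, take $b_{s,a}=\beta_{s,a}$. In the $s$-rectangular case, take $b_{s,\cdot}$ of $\ell_p$-norm $\beta_s$ attaining equality in Hölder's inequality against $\pi_s$. Then $E[k]_{s,a}:=b_{s,a}k$ has the stated property. Moreover $dE[k]^\pi=\langle d,\beta^\pi\rangle k$, which gives one inclusion.

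Conversely, for any $E\in\mathcal E$, the vector $dE^\pi$ sums to zero and
$$\|dE^\pi\|_p\le\sum_sd(s)\sum_a\pi_s(a)\|E_{s,a}\|_p\le\langle d,\beta^\pi\rangle ,$$
where the last step is Hölder's inequality in the $s$-rectangular case. ∎

### A.4 Proof of Theorem 4.3

Let $(P_0-E,R)$ be a worst model, with value $v$ and occupation measure $d\ge0$. Abbreviate $d_\nu:=d^\pi_{P_0,\nu}$, and set $t:=\gamma\langle d,\beta^\pi\rangle$.

For any $F\in\mathcal E$, the segment from $E$ to $F$ stays in $\mathcal E$, and the return on it is smallest at $E$. By (1),
$$\gamma\,d\,(E^\pi-F^\pi)\,v\ge0 .\tag{4}$$
By Lemma 4.2, this says that $\gamma dE^\pi$ maximizes $\langle\cdot,v\rangle$ over $tK$. Hence
$$\gamma\,dE^\pi=t\,u\tag{5}$$
for a balanced vector $u$ of $v$. (If $t=0$, any balanced vector will do.)

The identity $d(I-\gamma P_0^\pi+\gamma E^\pi)=\mu$ now reads $d(I-\gamma P_0^\pi)=\mu-tu$, that is,
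$$d=d_\mu-t\,d_u .$$
Pairing with $\gamma\beta^\pi$ gives $mt=\gamma\langle d_\mu,\beta^\pi\rangle$, where $m:=1+\gamma\langle d_u,\beta^\pi\rangle$. This is (3), provided that $m\neq0$.

To check this, let $P':=P_0-E[u]$. Then $I-\gamma P'^\pi$ is invertible and $d_u(I-\gamma P'^\pi)=mu$. So $m=0$ would force $d_u=0$, and hence $m=1$, a contradiction. ∎

### A.5 Proof of Theorem 5.1

Apply (1) with the worst model fixed and the policy varying. The $s$-th entry of the bracket is $\sum_a\dot\pi_s(a)Q^\pi_{\mathcal U}(s,a)$, so
$$\partial_\pi\rho^\pi_{\mathcal U}=\sum_{s,a}d^\pi_{\mathcal U}(s)\,Q^\pi_{\mathcal U}(s,a)\,\nabla\pi_s(a).$$
Substitute (3). ∎

## Appendix B: Choice of Balanced Vector

### B.1 Proof of Proposition 5.2

We apply the classical policy improvement step [14] to the adversary. Let $M_1\in\mathcal U$ minimize $\sum_sv^\pi_M(s)$ over models $M$. Let $w$ be its value, and let $u$ be any balanced vector of $w$. For $M=(P,R)$, put $g_M:=R^\pi+\gamma P^\pi w-w$. Then
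$$v^\pi_M-w=(I-\gamma P^\pi)^{-1}g_M,\tag{6}$$
and this inverse has nonnegative entries.

Since $\mathcal R$ is a product over states, some admissible $R_*$ minimizes every entry of $R^\pi$. Let $M_*:=(P_0-E[u],R_*)$. Lemma 4.2 with $d=\delta_s$ shows that $F^\pi_s\in\beta^\pi_sK$ for all $F\in\mathcal E$. Therefore $g_{M_*}\le g_M$ for every $M\in\mathcal U$.

In particular $g_{M_*}\le g_{M_1}=0$, so $v^\pi_{M_*}\le w$ by (6). The choice of $M_1$ forces equality. Hence $g_M\ge g_{M_*}=0$ for every $M$, and (6) gives $w=\bar v$. Thus $M_*$ is a worst model with value $\bar v$. It satisfies (5) with the chosen $u$, and the proof in A.4 continues from there. This is the second claim.

For the first claim, let $M=(P_0-E,R)$ be any worst model, with occupation measure $d$. By (6), $d\,g_M=\langle\mu,v^\pi_M-\bar v\rangle=0$, whereas $d\,g_{(P_0-F,R)}\ge0$ for all $F\in\mathcal E$. Subtracting gives (4) with $\bar v$ in place of $v$, and the rest of A.4 applies unchanged. ∎
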